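# Sharp Robustness Exponents for Mean-Field Tracking of Many Moving Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field feedback of Lei, Dai and Shi steers a swarm density $\rho$ toward a mixture of moving Gaussian demands. Its known robustness guarantee multiplies the squared feedback mismatch by a factor of order $e^{R^2}$, where $R$ is the ratio of the domain diameter to the smallest target width. We determine how far this factor can be reduced. On a fixed bounded convex domain in $\mathbb R^n$, $n\ge2$, let $\Gamma_p$ be the best gain from the squared $L^p(\rho)$ mismatch to the ultimate Kullback–Leibler (KL) error that is valid for all numbers, weights and trajectories of targets. For large $R$, uniformly in $2\le p\le\infty$, we prove
$$\ln\Gamma_p\asymp R^2/p+R^{2n/(n+2)}.$$
For fixed finite $p$, we obtain $\ln\Gamma_p\sim R^2/(4p)$. In the plane, the optimal gain for bounded mismatch is therefore $e^{\Theta(R)}$, although the worst log-Sobolev constant is $e^{\Theta(R^2)}$. The upper bound rests on a covering lemma for decreasing families of concave functions. In the matching example, one light moving target and an exponentially small constant bias make the swarm repeatedly all but abandon a target that carries half of the demand.

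**Keywords:** mean-field feedback control; density tracking; robustness gain; Kullback–Leibler divergence; isoperimetry

## 1. Introduction

Mean-field feedback coordinates a large swarm through its density. Because the quantities in such a law must be estimated, its usefulness depends on how strongly the closed loop amplifies a small error in the applied drift. Input-to-state estimates are available for swarm transport [2], gradient flows of measures [3] and Wasserstein-contracting systems [4]. Score-estimation errors in multimodal tracking are studied in [5].

Here we consider the multi-target controller of Lei, Dai and Shi [1], whose reference is a mixture of moving Gaussians of width at least $\sigma$ on a convex domain of diameter $d_\Omega$. Put $R=d_\Omega/\sigma$, and let $K$ be the feedback coefficient. In the plane, [1, Theorem 4.1 and Remark 3] shows that a mismatch of size $\varepsilon$ in $L^2(\rho)$ causes an ultimate KL error of at most
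$$\tfrac14e^{1+R^2}(d_\Omega\varepsilon/K)^2 .$$
This guarantee does not depend on the number, weights or motion of the targets.

The large factor is a bound on a log-Sobolev constant, and such constants grow like $e^{cR^2}$ already for two Gaussians [6]. A better log-Sobolev inequality therefore cannot change the order of the exponent. On the other hand, a constant bias is not amplified at all when the targets are static. This leaves a wide range for the true gain.

In this paper, we find the order of the logarithm of the optimal gain $\Gamma_p$ for mismatch measured in $L^p(\rho)$. Let $n\ge2$ be the dimension, put $\kappa=2n/(n+2)$, and let $R$ be large. Our contributions are the following.

(i) For all target configurations and motions, we bound the time integral of the gradient of the adjoint flow by $e^{CR^\kappa}$ (Theorem 3.1). This gives $\ln\Gamma_p\le R^2/(4p)+CR^\kappa$, with $C$ depending only on $n$ (Theorem 4.1).

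(ii) On every bounded convex domain, both terms are needed (Theorem 5.2). The second is forced by a constant bias of size at most $e^{-cR^\kappa}$, with only one target moving (Theorem 5.1). Here $c$ depends on the shape of the domain.

The main new point is the exponent $\kappa$, in both directions. The term $R^2/(4p)$ comes from familiar ideas: overlap estimates for mixtures [6,7], splitting an error into bounded and rare parts [8], and hiding an error where there is little mass [9]. For static one-dimensional diffusions, barrier-independent bounds on the response to a force appear in [10]. Saloff-Coste and Zúñiga [11] showed that alternating Markov kernels with nearly equal invariant measures can destroy stability, an effect related to Brownian ratchets [12]. Our gradient integral is a continuum analogue of Chazelle's $s$-energy at $s=1$ [13], and our recursive example is in the spirit of his lower bounds. These discrete results are expressed through the number of states, whereas our upper bound allows arbitrarily many targets.

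Section 2 defines the gain. Section 3 proves the gradient estimate, and Section 4 converts it into robustness bounds. Section 5 constructs the matching examples, and Section 6 concludes.

## 2. Problem Formulation

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded convex domain. An *admissible task* consists of a desired density
$$\rho_d=\sum_{m=1}^Mw_m\phi_m,\qquad \phi_m(x,t)=\frac{e^{-|x-y_m(t)|^2/(2\sigma_m^2)}}{\int_\Omega e^{-|z-y_m(t)|^2/(2\sigma_m^2)}\,\mathrm dz},$$
and a transport velocity $v_d$. The number $M$, the probability vector $w$, the widths $\sigma_m\ge\sigma$ and the $C^1$ trajectories $y_m(t)\in\overline\Omega$ are arbitrary. As in [1, Theorem 4.1], $v_d$ is bounded on finite time intervals and satisfies
$$\int_\Omega\partial_t\rho_d\,\psi=\int_\Omega\rho_dv_d\cdot\nabla\psi,\qquad\psi\in H^1(\Omega).\tag{1}$$

For agents with diffusion coefficient $D$, the ideal feedback of [1] is $v_d+K\nabla\ln\rho_d-(K-D)\nabla\ln\rho$. Adding a *mismatch* $d$ gives the closed loop
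$$\partial_t\rho=K\Delta\rho-\nabla\cdot\bigl(\rho(b+d)\bigr),\qquad b:=v_d+K\nabla\ln\rho_d,\tag{2}$$
with no flux through $\partial\Omega$. A *solution* is a family of probability densities that satisfies (2) weakly and, for every $T$, has $\rho d\in L^2(\Omega\times(0,T))$ and
$$\rho\in\mathcal W:=L^2(0,T;H^1)\cap H^1(0,T;(H^1)^*).$$
This includes the estimated and saturated loops of [1]. For bounded $d$, Lions' theorem gives a unique solution, and the evolution preserves positivity and mass [1, Proposition 4.1]. That proof works in every dimension. In particular, the evolution is an $L^1$ contraction.

Write $F(t)=\operatorname{KL}(\rho(t)\|\rho_d(t))$ and $\mathcal I(\rho\|\phi)=4\int\phi|\nabla\sqrt{\rho/\phi}|^2$. For $2\le p\le\infty$, the *robustness gain* $\Gamma_p=\Gamma_p(\Omega,R)$ is the least constant such that, for every admissible task, every solution and every $\varepsilon>0$,
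$$\|d(t)\|_{L^p(\rho(t))}\le\varepsilon\ \text{ for a.e. }t\quad\Longrightarrow\quad\limsup_{t\to\infty}F(t)\le\Gamma_p\Bigl(\frac{d_\Omega\varepsilon}{K}\Bigr)^2 .$$
Clearly $\Gamma_\infty\le\Gamma_p\le\Gamma_2$.

We rescale space and time so that $d_\Omega=K=1$, and put $B=R^2=\sigma^{-2}$. Then
$$e^{-B|x-y_m|^2/2}\le|\Omega|\,\phi_m\le e^{B/2},\qquad|\nabla\ln\rho_d|\le B.\tag{3}$$
Throughout, $R\ge R_0(n)$ is large, and $C$ depends only on $n$ unless stated otherwise.

For a smooth positive probability density $\phi$, write $\phi(E)=\int_E\phi$ and let $\operatorname{Per}_\phi(E)=\int_\Omega\phi\,\mathrm d|D\mathbf 1_E|$ be the weighted relative perimeter. Put $\bar s=\min\{s,1-s\}$. We use three known facts.

- **(F1)** If $\phi$ is log-concave and $\phi(E)=s$, then $\operatorname{Per}_\phi(E)\ge2\bar s$ [14]. Cheeger's inequality then gives $\operatorname{Var}_\phi f\le\int|\nabla f|^2\phi$.
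- **(F2)** For the uniform density, the isoperimetric profile raised to the power $n/(n-1)$ is concave [15]. With (F1), a set of relative volume $v$ thus has weighted perimeter at least $\bar v^{1-1/n}$. The uniform density also satisfies $\operatorname{KL}\le\mathcal I$, by the dimension-independent proof of [1, Lemma 3.1 and Remark 3].
- **(F3)** For any probability measure, $\operatorname{Ent}(f^2)\le\operatorname{Ent}((f-\mathbb Ef)^2)+2\operatorname{Var}f$ (Rothaus). Multiplying a density by a function with values in $[a_1,a_2]$ increases its log-Sobolev constant by a factor of at most $a_2/a_1$ (Holley–Stroock). See [16, Section 5.1].

## 3. Ideal Feedback Law: A Time-Uniform Gradient Estimate

Fix an admissible task, a time $T>0$, and $0\le f^T\in L^2(\Omega)$ with $\int f^T\rho_d(T)=1$. Let $f\in\mathcal W$ be the nonnegative weak solution of the adjoint ideal loop
$$\partial_tf+\Delta f+b\cdot\nabla f=0,\qquad f(T)=f^T,\tag{4}$$
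with the Neumann boundary condition. The response to a bounded mismatch is controlled by $\int_0^T\!\int|\nabla f|\rho_d$.

We estimate this integral in three stages. We first show that $\Omega$ has room for only a few deep bottlenecks. We then encode $f$ by a decreasing family of concave functions. Finally, we show that any run of mass scales without a bottleneck costs only a constant factor, however long the run is.

### 3.1. Bottlenecks of the Desired Density

In this section, $\operatorname{Per}=\operatorname{Per}_{\rho_d}$ at the time under consideration, and $N:=B^{n+1}$.

**Lemma 3.1.** *At every time, the following properties hold.*

1. *If $\rho_d(E)=s$, then $\operatorname{Per}(E)\ge e^{-B}\bar s^{\,1-1/n}$.*
2. *Let $\omega\ge e^{-nB}$. Suppose that $E_0\subset\dots\subset E_k$ have perimeter at most $\omega$, and that $\rho_d(E_i\setminus E_{i-1})=\omega e^{u_i}\ge N\omega$ for all $i$. Then*
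$$\sum_{i=1}^ku_i^{n/2}\le2(nB)^{n/2}.$$
*In particular, $k+1\le N$.*

*Proof.* 1. By (3), $e^{-B/2}\le|\Omega|\rho_d\le e^{B/2}$. Apply (F2).

2. Let $E=E_i\setminus E_{i-1}$, $u=u_i$ and $v=|E|/|\Omega|$. Then $\operatorname{Per}(E)\le2e^{-u}\rho_d(E)$. Both sides are linear in the density, so the same inequality holds for some component $\phi_m$. By (F1), $\phi_m(\Omega\setminus E)\le e^{-u}$.

Suppose that $v\le1/2$, and define $\tau\le1$ by $\tau^n=v+B^{-n/2}$. The set $y_m+\tau(\Omega-y_m)$ meets $\Omega\setminus E$ in relative volume at least $B^{-n/2}$. Hence (3) gives $e^{-u}\ge B^{-n/2}e^{-B\tau^2/2}$. Since $\tau^2\le v^{2/n}+1/B$ and $u\ge(n+1)\ln B$,
$$2u\le n\ln B+1+Bv^{2/n}\le u+Bv^{2/n}.$$
Thus $u^{n/2}\le B^{n/2}v$. The sets $E$ are disjoint, so these indices contribute at most $B^{n/2}$. At most one index has $v>1/2$, and for it $u\le\ln(1/\omega)\le nB$. ∎

### 3.2. Dissipation along Level Sets

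For the rest of this section, a subscript $t$ refers to physical time $T-t$. Let $\mu_t=\rho_d(T-t)\,\mathrm dx$. For $\ell>0$, set
$$S_t(\ell)=\mu_t(f_t>\ell),\qquad P_t(\ell)=\operatorname{Per}(\{f_t>\ell\}).$$
Let $f_t^*(s)=|\{\ell>0:S_t(\ell)>s\}|$ be the decreasing rearrangement, and put $h_t(s)=\int_0^sf_t^*$. Then $h_t$ is concave, and the measure $\nu_t=-h_t''$ on $(0,1)$ is given by
$$\nu_t(A)=|\{\ell:S_t(\ell)\in A\}|.\tag{5}$$
The next lemma is a weighted form of the classical rearrangement inequality for parabolic equations [17].

**Lemma 3.2.** *We have $0\le h_t\le1$, and there is a Borel function $\mathcal D\ge0$ with the following properties.*

1. *For all $s\in(0,1)$ and $t_1<t_2$, $\int_{t_1}^{t_2}\mathcal D(s,t)\,\mathrm dt\le h_{t_1}(s)-h_{t_2}(s)$.*
2. *For a.e. $t$ and every Borel function $\zeta\ge0$,*
$$\int_{\{0<S_t<1\}}\zeta(S_t(\ell))P_t(\ell)^2\,\mathrm d\ell\le\int_0^1\zeta(s)\mathcal D(s,t)\,\mathrm ds.$$

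*Proof.* 1. Let $\Phi\in C^2$ have bounded second derivative. Test (4) with $\Phi'(f)\rho_d$ and (1) with $\Phi(f)$. The terms containing $v_d$ cancel, and the chain rule in $\mathcal W$ gives
$$\frac{\mathrm d}{\mathrm dt}\int\Phi(f_t)\,\mathrm d\mu_t=-\int\Phi''(f_t)|\nabla f_t|^2\,\mathrm d\mu_t.\tag{6}$$
In particular, $h_t(1)=1$.

The image of $|\nabla f_t|^2\mu_t$ under $f_t$ has a density $e_t(\ell)$, because $\nabla f_t=0$ a.e. on the preimage of a null set. The function $c_t(\ell)=\int(f_t-\ell)_+\,\mathrm d\mu_t$ is jointly continuous. By (6), for a.e. $\ell$ it is absolutely continuous in $t$ with derivative $-e_t(\ell)$. It is therefore nonincreasing in $t$ for every $\ell$, and we may choose the version
$$e_t(\ell)=\liminf_{\delta\downarrow0}\frac{c_t(\ell)-c_{t+\delta}(\ell)}{\delta}.$$

Set $\mathcal D(s,t)=e_t(f_t^*(s))$. We have $h_t(s)=\min_{\ell\ge0}\{c_t(\ell)+s\ell\}$, with the minimum attained at $\ell=f_t^*(s)$. Hence $h_t(s)$ is nonincreasing in $t$, and $-\partial_th_t(s)\ge\mathcal D(s,t)$ wherever the derivative exists. Integration proves the first assertion.

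2. By the coarea formula, the image of $|\nabla f_t|\mu_t$ under $f_t$ has density $P_t$. Let $a_t$ be the density of the absolutely continuous part of the law of $f_t$. Cauchy–Schwarz on the preimages of short intervals gives $P_t^2\le a_te_t$ a.e.

The left side is thus at most the integral of $\zeta(S_t)e_t$ against the nonatomic part of that law. The law is the image of Lebesgue measure under $f_t^*$, and $S_t(f_t^*(s))=s$ whenever $f_t^*(s)$ is not an atom. This proves the second assertion. ∎

### 3.3. A Covering Lemma for Concave Functions

Write $I(x,r)=[x-r,x+r]$. A *box* of radius $r$ is a set $Q=I(x,r)\times J$, where $J\subset[0,T]$ is an interval and the *window* $W=I(x,2r)$ lies in $(0,1)$. Its *height* is
$$H(Q)=\inf_{a\text{ affine}}\ \operatorname*{osc}_{(s,t)\in W\times J}\bigl(h_t(s)-a(s)\bigr).$$
By Lemma 3.2(1),
$$\int_J\int_W\mathcal D\,\mathrm ds\,\mathrm dt\le4rH(Q).\tag{7}$$
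The following lemma uses only that $h_t(s)$ is concave in $s$ and nonincreasing in $t$. Its essential feature is that $C_0$ does not depend on $r/r'$.

**Lemma 3.3 (Covering of corners).** *Let $Q$ be a box of radius $r$, window $W$ and height $H$, and let $r/r'$ be a positive integer.*

1. *$Q$ is covered by $r/r'$ boxes of radius $r'$, each of height at most $H$.*
2. *Call $(x,t)\in Q$ a corner if $\nu_t(I(x,3r'))>0$ and*
$$\nu_t\bigl(W\setminus I(x,3r')\bigr)\le\tfrac1{10}\nu_t\bigl(I(x,3r')\bigr).$$
*The corners are covered by countably many boxes of radius $r'$ whose heights sum to at most $C_0H$, where $C_0=57600$.*

*Proof.* The first assertion follows by subdivision. It implies the second when $\delta:=3r'/r>1/64$. Assume that $\delta\le1/64$, and rescale $s$ so that $Q=[-1,1]\times J$ and $W=[-2,2]$. Let $g_t\ge0$ be $h_t$ minus its chord over $W$, and put $\gamma(t)=\max g_t\le H$.

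1. *A corner is a sharp peak.* For a.e. $y\in W$,
$$g_t'(y)=\int_{(y,2)}\frac{2-z}4\,\nu_t(\mathrm dz)-\int_{(-2,y)}\frac{2+z}4\,\nu_t(\mathrm dz).$$
Let $(x,t)$ be a corner, and put $\mathsf m=\nu_t(I(x,\delta))$. The formula gives $g_t'\ge\mathsf m/10$ to the left of $I(x,\delta)$, and $g_t'\le-\mathsf m/10$ to its right. The Green function of $W$ is at most $1$, so $0<\gamma(t)\le1.1\,\mathsf m$. Hence every maximizer of $g_t$ lies in $I(x,\delta)$, and
$$g_t(y)\le\gamma(t)\Bigl(1-\frac{|y-x|-\delta}{11}\Bigr),\qquad y\in W.\tag{8}$$

2. *A monotone clock.* Put $\lambda(t)=-h_t(-2)-h_t(2)$ and $\tau=2\lambda-\gamma$. Let $\Delta$ denote increments from $t$ to $t'\ge t$. The chord moves down by at most $\Delta\lambda$, so $g_{t'}\le g_t+\Delta\lambda$ and $\Delta\gamma\le\Delta\lambda$. Consequently,
$$\Delta\tau\ge\max\{\Delta\lambda,\ \Delta\lambda-\Delta\gamma,\ |\Delta\gamma|\},\qquad\operatorname{osc}_J\tau\le5H.\tag{9}$$

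Choose a maximal family of corners $(x_k,t_k)$ for which the intervals $I(\tau(t_k),\delta\gamma_k/4)$ are disjoint, where $\gamma_k=\gamma(t_k)$. The family is countable, and $\sum_k\delta\gamma_k\le12H$. Define the time intervals
$$J_k=\{t\in J:|\tau(t)-\tau(t_k)|\le\delta\gamma_k\}.$$
For any corner $(x,t)$, maximality gives a $k$ with $|\tau(t)-\tau(t_k)|\le\delta(\gamma(t)+\gamma_k)/4$. Since $\gamma(t)\le\gamma_k+|\tau(t)-\tau(t_k)|$, it follows that $t\in J_k$.

3. *The peak barely moves during $J_k$.* On $J_k$, we have $|\gamma-\gamma_k|\le\delta\gamma_k$. Let $t\le t'$ belong to $J_k$, with one of them equal to $t_k$. Suppose that $(x,t)$ is a corner and that $z$ maximizes $g_{t'}$. From $\gamma(t')\le g_t(z)+\Delta\lambda$, (8) and (9), we get
$$\gamma(t)\frac{|z-x|-\delta}{11}\le\Delta\lambda-\Delta\gamma\le\delta\gamma_k .$$
Thus $|z-x|\le13\delta$. By Step 1, every corner with time in $J_k$ is then within $14\delta$ of $x_k$. The boxes $Q_k=I(x_k,16\delta)\times J_k$ therefore cover all corners.

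4. *Heights.* For each $t\in J_k$, some point within $13\delta$ of $x_k$ has $g_t\ge(1-\delta)\gamma_k$. For $t\ge t_k$, take a maximizer of $g_t$. For $t\le t_k$, take a maximizer of $g_{t_k}$.

The window of $Q_k$ lies in $[-3/2,3/2]$, where concavity gives $|g_t'|\le2\gamma(t)$. On this window we thus have
$$(1-93\delta)\gamma_k\le g_t\le(1+\delta)\gamma_k .$$
The chord stays within $\delta\gamma_k$ of its position at $t_k$. Hence $H(Q_k)\le100\delta\gamma_k$, and $\sum_kH(Q_k)\le1200H$. In the original units $Q_k$ has radius $48r'$, so subdivision completes the proof. ∎

### 3.4. The Gradient Estimate

**Theorem 3.1.** *For every admissible task, every $T>0$ and every terminal value as above, the solution of (4) satisfies*
$$\int_0^T\!\int_\Omega|\nabla f|\,\rho_d\,\mathrm dx\,\mathrm dt\le G:=\exp(CR^\kappa),\qquad\kappa=\frac{2n}{n+2}.$$

*Proof.* By the coarea formula, the inner integral is $\mathcal G(t)=\int P_t(\ell)\,\mathrm d\ell$. Only levels with $0<S_t(\ell)<1$ contribute.

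1. *Types.* Put $r_j=2^{-j}$ and $A_j(x)=I(x,3r_j)\setminus I(x,3r_{j+1})$. Let $0\le j_0<j_1$ and $\beta\subset\{j_0,\dots,j_1-1\}$. We say that $(x,t)$ has *type* $(j_0,j_1,\beta)$ if $8r_{j_0}\le\bar x<16r_{j_0}$, $\nu_t(I(x,3r_{j_1}))>0$, and
$$\sum_{j_0\le j<j_1,\ j\notin\beta}\nu_t(A_j(x))\le\tfrac1{10}\nu_t\bigl(I(x,3r_{j_1})\bigr).\tag{10}$$
We claim that the points of this type are covered by boxes of radius $r_{j_1}$ with total height at most
$$16C_0(2C_0)^{|\beta|}.\tag{11}$$

Start with at most $16$ boxes of radius $r_{j_0}$, time interval $[0,T]$ and height at most $1$. Pass through the scales in order. At each $j\in\beta$, halve the boxes by Lemma 3.3(1). Across a maximal run $j,\dots,j'-1$ outside $\beta$, apply Lemma 3.3(2) once, with $r'=r_{j'}$. A point of the given type is a corner there, by (10) and the inclusion $W\subset I(x,3r_j)$. There are at most $|\beta|+1$ runs, which proves (11).

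2. *Wide levels.* Call a level *wide* if $\bar S_t\le e^{-nB}$ or $P_t\ge\bar S_t/N^4$, and *narrow* otherwise. Define
$$\zeta(s)=\begin{cases}e^B\bar s^{\,1/n-1},&\bar s\le e^{-nB},\\ N^4/\bar s,&\text{otherwise}.\end{cases}$$
Then $\int_0^1\zeta\le2n+2nBN^4$. By Lemma 3.1(1), wide levels satisfy $P_t\le\zeta(S_t)P_t^2$. If they contribute at least half of $\mathcal G(t)$, Lemma 3.2(2) gives
$$\mathcal G(t)\le2\int_0^1\zeta(s)\mathcal D(s,t)\,\mathrm ds.\tag{12}$$

3. *Selection of a bottleneck.* Now fix a time at which Lemma 3.2(2) holds, $0<\mathcal G<\infty$, and narrow levels contribute more than half of $\mathcal G$. Narrow levels have $e^{-nB}\le P_t<1$, by Lemma 3.1(1). Sort them into at most $2nB$ classes $\omega/2<P_t\le\omega$, with $\omega$ dyadic. Some class contributes at least $\mathcal G/N$.

Superlevel sets are nested. By Lemma 3.1(2), any $N\omega$-separated set of masses $S_t(\ell)$ from this class has at most $N$ elements. Hence there is a level $\ell_0$ in the class, with mass $x=S_t(\ell_0)$, such that the set $\mathcal L$ of levels in the class with $|S_t-x|\le N\omega$ contributes at least $\mathcal G/N^2$. Therefore
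$$|\mathcal L|\ge\frac{\mathcal G}{N^2\omega},\qquad\int_{\mathcal L}P_t^2\,\mathrm d\ell\ge\frac{\omega\mathcal G}{2N^2}.$$

Put $\omega'=10N^2\omega$. Choose $j_1$ with $N\omega'\le r_{j_1}<2N\omega'$, and $j_0$ with $8r_{j_0}\le\bar x<16r_{j_0}$. Since $\ell_0$ is narrow, $\bar x>N^4\omega/2\ge16r_{j_1}$. Thus $0\le j_0<j_1\le2nB$. Lemma 3.2(2) gives
$$\mathcal G(t)\le\frac{40N^5}{r_{j_1}}\int_{I(x,r_{j_1})}\mathcal D(s,t)\,\mathrm ds.\tag{13}$$

4. *The selected point has a sparse type.* Let $\beta$ consist of those $j\in[j_0,j_1)$ for which $A_j(x)$ contains a mass $S_t(\ell_j)$ with $P_t(\ell_j)\le\omega'$. The levels with $P_t>\omega'$ have Lebesgue measure at most $\mathcal G/\omega'\le|\mathcal L|/10$. By (5), $(x,t)$ has type $(j_0,j_1,\beta)$.

Split $\beta$ into four classes, according to the parity of $j$ and the side of $x$ on which $S_t(\ell_j)$ lies. Within one class, order these masses and $x$ itself by their distance from $x$. The gap between $S_t(\ell_j)$ and its predecessor is at least
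$$\tfrac34r_j\ge\max\{N,\,2^{j_1-j}\}\,\omega' .$$
Applying Lemma 3.1(2) to each class, with perimeter bound $\omega'$, yields
$$\sum_{j\in\beta}(j_1-j)^{n/2}\le C_1R^n,\qquad C_1=C_1(n).\tag{14}$$

5. *Summation.* The point $(x,t)$ lies in one of the boxes of Step 1, and the window of that box contains $I(x,r_{j_1})$. By (12) and (13), for a.e. $t$,
$$\mathcal G(t)\le2\int_0^1\zeta\mathcal D\,\mathrm ds+\sum_{(j_0,j_1,\beta)}\ \sum_Q\frac{40N^5}{r_{j_1}}\mathbf 1_{J(Q)}(t)\int_{W(Q)}\mathcal D\,\mathrm ds .$$
The outer sum runs over the types with $j_1\le2nB$ that satisfy (14), and the inner sum runs over their covers. Integrating and using Lemma 3.2(1), (7) and (11), we obtain
$$\int_0^T\mathcal G\,\mathrm dt\le B^C\max_{j_0,j_1}\sum_\beta(2C_0)^{|\beta|}.$$
For any $\theta>0$, the usual generating-function bound for partitions gives
$$\sum_\beta(2C_0)^{|\beta|}\le e^{\theta C_1R^n}\prod_{k\ge1}\bigl(1+2C_0e^{-\theta k^{n/2}}\bigr)\le\exp\bigl(C_1\theta R^n+C\theta^{-2/n}\bigr).$$
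With $\theta=R^{\kappa-n}$, both terms in the exponent are of order $R^\kappa$. ∎

**Remark 1.** In the plane, (14) says that the bottleneck scales form a partition of an integer of size $O(R^2)$ into distinct parts. The square root that turns $R^2$ into $R$ is the one in the Hardy–Ramanujan formula.

## 4. Perturbed Feedback Law: Upper Bounds on the Gain

### 4.1. Pointwise Tracking under Bounded Mismatch

**Proposition 4.1.** *Suppose that $|d|\le\varepsilon\le1/(3G)$ and $\rho(0)=\rho_d(0)$. Then, for all $t\ge0$,*
$$\|\rho(t)/\rho_d(t)-1\|_\infty\le\tfrac32G\varepsilon .$$

*Proof.* Given a bounded function $q$ on $\Omega\times(0,\infty)$, let $\hat\rho=\rho_d\hat q$ solve the no-flux problem
$$\partial_t\hat\rho=\Delta\hat\rho-\nabla\cdot(\hat\rho\,b+\rho_d\,q\,d),\qquad\hat\rho(0)=\rho_d(0).$$
Pairing this equation with (4) gives
$$\int f^T(\hat q(T)-1)\rho_d(T)=\int_0^T\!\int\rho_d\,q\,d\cdot\nabla f .$$
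Since $T$ and $f^T$ are arbitrary, Theorem 3.1 yields $\|\hat q-1\|_\infty\le G\varepsilon\|q\|_\infty$. The map $q\mapsto\hat q-1$ is linear, so $q\mapsto\hat q$ is a contraction of $L^\infty$. By uniqueness, its fixed point is $\rho/\rho_d$. This fixed point is within $G\varepsilon/(1-G\varepsilon)$ of $1$. ∎

### 4.2. Ultimate KL Bounds

The following auxiliary estimate is obtained by the standard overlap method [6,7].

**Lemma 4.1.** *At every time and for every probability density $\rho$,*
$$\operatorname{KL}(\rho\|\rho_d)\le2\mathcal I(\rho\|\rho_d)+3B^2,\qquad\operatorname{KL}(\rho\|\rho_d)\le C_*\mathcal I(\rho\|\rho_d),$$
*where $C_*=CB^{n+2}e^{B/8}$.*

*Proof.* By (3) and (F2),
$$\operatorname{KL}(\rho\|\rho_d)\le B/2+4\int|\nabla\sqrt\rho|^2\le B/2+2\mathcal I(\rho\|\rho_d)+2B^2.$$

Next, let $z=(y_m+y_k)/2$. Applying (3) on $z+B^{-1}(\Omega-z)$ gives $\int\min\{\phi_m,\phi_k\}\ge o:=B^{-n}e^{-B/8-1}$. The means $g_m=\int g\phi_m$ of a function $g$ therefore satisfy
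$$o\,(g_m-g_k)^2\le2\operatorname{Var}_{\phi_m}g+2\operatorname{Var}_{\phi_k}g.\tag{15}$$
The law of total variance and (F1) give $\operatorname{Var}_{\rho_d}g\le(1+2/o)\int|\nabla g|^2\rho_d$. The first inequality of the lemma reads $\operatorname{Ent}(g^2)\le\int(8|\nabla g|^2+3B^2g^2)\rho_d$. Applying it to $g-\int g\rho_d$ and using (F3) proves the second. ∎

**Theorem 4.1 (Upper bound).** *For every bounded convex $\Omega\subset\mathbb R^n$, $n\ge2$, every $R\ge R_0(n)$ and every $2\le p\le\infty$,*
$$\ln\Gamma_p\le\frac{R^2}{4p}+C\Bigl(1-\frac2p\Bigr)R^\kappa+C\ln R .$$

*Proof.* 1. *Entropy relative to another solution.* Write $d=d_1+d_2$, with $d_1$ bounded and $\|d_2\|_{L^2(\rho)}\le\delta$. Let $\tilde\rho$ solve (2) with mismatch $d_1$, and suppose that $\frac12\le\tilde\rho/\rho_d\le\frac32$. Put $q=\rho/\tilde\rho$ and $E=\operatorname{KL}(\rho\|\tilde\rho)$.

Take $\eta$ with $\eta(1)=\eta'(1)=0$, $\eta''\in C_c(0,\infty)$ and $0\le\eta''(r)\le1/r$. The function $(u,v)\mapsto v\eta(u/v)$ has bounded Hessian when $v$ is bounded below by a positive constant. The chain rule and Young's inequality give
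$$\frac{\mathrm d}{\mathrm dt}\int\tilde\rho\,\eta(q)=\int\eta''(q)\nabla q\cdot(\rho d_2-\tilde\rho\nabla q)\le-\frac12\int\eta''(q)\tilde\rho|\nabla q|^2+\frac{\delta^2}2 .$$
Let $\eta''\uparrow1/r$. By monotone convergence, for all $s\le t$,
$$E(t)+\frac12\int_s^t\mathcal I(\rho\|\tilde\rho)\le E(s)+\frac{\delta^2}2(t-s).$$
Gronwall's inequality now shows that
$$E\le a\,\mathcal I(\rho\|\tilde\rho)+a'\ \text{ at all times}\quad\Longrightarrow\quad\limsup_{t\to\infty}E\le a\delta^2+a'.\tag{16}$$

2. *Small mismatch.* Let $\|d\|_{L^p(\rho)}\le\varepsilon$. Put $\lambda=(C_*/G^2)^{1/p}$ and $A=G\lambda=C_*^{1/p}G^{1-2/p}\ge1$. Suppose first that $A\varepsilon\le1/3$.

Take $d_1=d\,\mathbf 1_{\{|d|\le\lambda\varepsilon\}}$ and $\tilde\rho(0)=\rho_d(0)$. Proposition 4.1 gives $\|\tilde\rho/\rho_d-1\|_\infty\le\frac32A\varepsilon\le\frac12$. We may take $\delta^2=\lambda^{2-p}\varepsilon^2$ if $p<\infty$, and $\delta=0$ if $p=\infty$. By Lemma 4.1 and (F3), (16) applies with $a=3C_*$ and $a'=0$. Hence $\limsup E\le3A^2\varepsilon^2$.

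The variational formula for entropy gives
$$F=E+\int\rho\ln\frac{\tilde\rho}{\rho_d}\le2E+\ln\int\frac{\tilde\rho^2}{\rho_d}\le2E+\|\tilde\rho/\rho_d-1\|_\infty^2 .$$
Thus $\limsup F\le9A^2\varepsilon^2$.

3. *Large mismatch.* If $A\varepsilon>1/3$, take $d_1=0$ and $\tilde\rho=\rho_d$. The first inequality of Lemma 4.1 and (16) give
$$\limsup F\le2\varepsilon^2+3B^2\le29B^2A^2\varepsilon^2.$$
Together, the two cases show that $\Gamma_p\le29B^2C_*^{2/p}G^{2-4/p}$. ∎

## 5. Worst-Case Examples

All targets in this section have width $\sigma$. Integrating the Gaussian over $y_m+\sigma(\Omega-y_m)$ bounds its normalization from below, so
$$|\Omega|\,\phi_m\le2R^ne^{-B|x-y_m|^2/2}.\tag{17}$$

### 5.1. Two Static Targets

For finite $p$, a mismatch can be placed where the swarm is sparse, as in [9].

**Proposition 5.1.** *For $2\le p<\infty$, $\ln\Gamma_p\ge R^2/(4p)-C\ln R$.*

*Proof.* Place two static targets of weight $1/2$ at the ends of a diameter, with $v_d=0$. Put
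$$\xi(x)=\Bigl(x-\frac{y_1+y_2}2\Bigr)\cdot(y_2-y_1),\qquad\psi=\max\{-1,\min\{1,B\xi\}\},\qquad d=\nabla\psi .$$
Then $\rho\propto\rho_de^\psi$ is a stationary solution. By (17), both $\phi_1(\xi\ge-1/B)$ and $\phi_2(\xi\le1/B)$ are at most $4R^ne^{-B/8}$. Hence $\|d\|_{L^p(\rho)}^2\le R^Ce^{-B/(4p)}$.

As $R\to\infty$, the set $\{\xi>0\}$ has $\rho_d$-mass tending to $1/2$ and $\rho$-mass tending to $1/(1+e^{-2})$. Pinsker's inequality gives $F\ge1/4$ for large $R$. ∎

### 5.2. A Recursive Pump

For bounded mismatch, we first describe the mechanism in a finite model. Target $j$ holds mass $a_j>0$ and has *level* $\ell_j=\ln(a_j/w_j)$. An *exchange of strength $\alpha$* picks $i<M$ and redistributes $a_i+a_M$ so that $\ell_M-\ell_i$ takes a chosen value in $[-\alpha,\alpha]$.

**Lemma 5.1.** *For each $\tau_*\ge1$, there are $\eta\in(0,1/2]$ and $N_0$ with the following property. For every $M\ge2$, there are weights with $w_1=1/2$ and $w_{\min}\ge\eta^M$ such that at most $N_0^M$ exchanges of strength $\tau_*(2/3)^{M-2}$ lead from $a=w$ to a state with $a_1=1/(1+e^{\tau_*})$.*

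*Proof.* For $2\le k\le M$, give the group $\mathcal T_k=\{k,\dots,M\}$ total weight $W_k=\frac12\eta^{k-2}$, and put $\alpha_k=\tau_*(2/3)^{k-2}$. Constants in this proof depend only on $\tau_*$. We prove the following claim by downward induction on $k$.

*Let $i<k$. Suppose that the members of $\mathcal T_k$ share a level and that $\tau:=\ell_k-\ell_i\in[-\alpha_k,\alpha_k]$. Then at most $N_0^{M-k}$ exchanges within $\{i\}\cup\mathcal T_k$ lead to a state of the same form with any prescribed value of $\tau$ in this interval.*

For $k=M$, one exchange suffices. Let $k<M$ and $\alpha=\alpha_{k+1}$, so that $|\tau|\le\frac32\alpha$. By induction, $\mathcal T_{k+1}$ acts as a single target. It can trade mass with $i$ or with $k$, provided the level difference is at most $\alpha$ before and after the trade.

Let $\tau'\in[-\alpha_k,\alpha_k]$ satisfy $|\tau'-\tau|\le\vartheta\alpha$, with $\vartheta$ chosen below. We reach $\tau'$ in three trades.

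1. Trade with $k$ so that $\ell_{k+1}-\ell_k=-\tau/2$. This changes $\ell_k$ by $|\ln(1-\eta+\eta e^{-\tau/2})|\le C\eta\alpha$. Fix $\eta$ so that this is at most $\alpha/8$. Now $\ell_{k+1}$ is within $\frac78\alpha$ of $\ell_i$ and within $\frac34\alpha$ of $\ell_k$.

2. Trade with $i$ so that $a_i$ takes its value in the state $\tau'$. In a state $\tau$, the masses of $i$ and $\mathcal T_k$ have a fixed sum and ratio $w_i:W_ke^\tau$. Their logarithms are therefore $1$-Lipschitz in $\tau$. After the first trade, $\mathcal T_{k+1}$ holds a fraction at least $\eta e^{-\tau_*}$ of the mass of $\mathcal T_k$. For small $\vartheta$, the levels $\ell_i$ and $\ell_{k+1}$ thus change by at most $C\vartheta\alpha/\eta$ in total. Fix $\vartheta$ so that this is at most $\alpha/8$. The trade is then allowed.

3. Trade with $k$ to equalize $\ell_k$ and $\ell_{k+1}$, which differ by at most $\frac78\alpha$.

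At most $\lceil3/\vartheta\rceil$ such rounds reach any prescribed value. The claim follows with $N_0=3\lceil3/\vartheta\rceil$. Taking $k=2$, $i=1$ and final value $\tau_*$ proves the lemma. ∎

### 5.3. Realization by One Moving Target

From now on, constants may depend on the shape of $\Omega$. We put the origin in $\Omega$ and take the constant mismatch $d=\varepsilon e_1$, where $e_1$ is the first coordinate vector and $0<\varepsilon\le1$.

**Placement.** Choose static positions $y_1,\dots,y_{M-1}$ at distance at least $20L$ from each other and from $\partial\Omega$. A cubic lattice allows $L=c_\Omega M^{-1/n}$. Put $\Lambda=L^2B$.

Target $M$ moves in the set $\mathcal A$ of points of $\Omega$ at distance at least $L$ from all static targets and at least $10L$ from $\partial\Omega$. Any two points of $\mathcal A$ can be joined in $\mathcal A$ by a path of length at most $\pi/2$: follow the segment, and replace each chord through an excluded ball by a circular arc. Stopping at the junctions gives a $C^1$ motion of speed at most $1$ and duration at most $3$.

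**Transport velocity.** We use the Poisson-equation construction familiar from Stein kernels [18]. At a fixed time, $k=\partial_t\ln\phi_M$ is affine in $x$, has $\phi_M$-mean zero, and has Lipschitz constant $B|\dot y_M|$. Let $\mathsf P_s$ be the semigroup of the reflected Ornstein–Uhlenbeck process with generator $\Delta+\nabla\ln\phi_M\cdot\nabla$. Since $\Omega$ is convex, two copies driven by the same noise approach each other at rate $B$ (see [19] for the reflected equation).

Hence $\psi=\int_0^\infty\mathsf P_sk\,\mathrm ds$ has $|\nabla\psi|\le|\dot y_M|$. It solves the weak Neumann problem $-\nabla\cdot(\phi_M\nabla\psi)=\partial_t\phi_M$, and so $\nabla\psi$ depends continuously on $t$ in $L^2$. Thus
$$v_d=\frac{w_M\phi_M}{\rho_d}\nabla\psi$$
satisfies (1) and $|v_d|\le|\dot y_M|\le1$.

**Visits.** Let $z_j=\int\phi_je^{\varepsilon x_1}$ and $\tilde\phi_j=\phi_je^{\varepsilon x_1}/z_j$. For a probability vector $a$, define $\rho[a]=\sum_ja_j\tilde\phi_j$, using the current target positions. In a *visit* $(i,u)$, where $i<M$ and $|u|=1$, target $M$ travels to $y_i+Lu$ as above and then waits for time $e^\Lambda$.

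**Lemma 5.2.** *Assume that $\Lambda\ge1$. Let $a'$ be obtained from $a$ by the exchange that sets $\ell_M-\ell_i=\varepsilon Lu_1$. If a visit $(i,u)$ starts with density $\rho[a]$, then at its end*
$$\|\rho-\rho[a']\|_1\le(R/w_{\min})^Ce^{-\Lambda/32}.$$

*Proof.* Write $X\lesssim Y$ for $X\le(R/w_{\min})^CY$. Since $1/L\le R$ and $M\le CR^n$, this notation absorbs powers of $1/L$ and $M$.

1. *A pointwise bound.* Put $\varpi=\rho_de^{\varepsilon x_1}=\sum_jw_jz_j\tilde\phi_j$. It satisfies the no-flux condition, and
$$\partial_t\varpi-\Delta\varpi+\nabla\cdot\bigl(\varpi(b+d)\bigr)=\varepsilon(v_d\cdot e_1)\varpi$$
weakly. Thus $e^t\varpi$ is a supersolution during the travel, and $\varpi$ is stationary during the wait. By comparison, $\rho\lesssim\rho_d$ throughout the visit.

2. *The other targets keep their mass.* Let $j\notin\{i,M\}$. Let $\chi_r$ be a standard cutoff, equal to $1$ for $|x-y_j|\le r$ and to $0$ for $|x-y_j|\ge2r$. Then
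$$\frac{\mathrm d}{\mathrm dt}\int\rho\chi_r=\int\rho\bigl(\Delta\chi_r+(b+d)\cdot\nabla\chi_r\bigr),\qquad|b+d|\le B+2 .$$
During the travel, use $r=L/4$. By Step 1 and (17), the derivative is $\lesssim e^{-\Lambda/32}$ in absolute value. During the wait, use $r=2L$. The derivative is then $\lesssim e^{-2\Lambda}$, so the total change is $\lesssim e^{-\Lambda}$.

The initial difference between $\int\rho\chi_{L/4}$ and $a_j$ is $\lesssim e^{-\Lambda/32}$, and so is the cost of switching cutoffs. At the end of the visit, we therefore have
$$\Bigl|\int\rho\chi_{2L}-a_j\Bigr|\lesssim e^{-\Lambda/32}.\tag{18}$$

3. *Each component reaches local equilibrium.* During the wait, $g=\rho/\varpi$ evolves by the self-adjoint semigroup on $L^2(\varpi)$ with Dirichlet form $\int\varpi|\nabla g|^2$. This form is nonincreasing in time, and its time integral is at most half of the initial value of $\int\varpi g^2$. At the end, it is therefore $\lesssim e^{-\Lambda}$.

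By (F1), $\operatorname{Var}_{\tilde\phi_j}g\lesssim e^{-\Lambda}$ for every $j$. Put $g_j=\int g\tilde\phi_j$ and $\hat a_j=w_jz_jg_j$. Then $\sum_j\hat a_j=1$ and $\|\rho-\rho[\hat a]\|_1\lesssim e^{-\Lambda/2}$. By (18), $|\hat a_j-a_j|\lesssim e^{-\Lambda/32}$ for $j\notin\{i,M\}$. The same bound follows for $|\hat a_i+\hat a_M-a_i-a_M|$.

4. *The visited pair reaches joint equilibrium.* On the ball of radius $L/2$ about $(y_i+y_M)/2$, both $\tilde\phi_i$ and $\tilde\phi_M$ are $\gtrsim e^{-\Lambda/2}$. The argument for (15) gives $|g_i-g_M|\lesssim e^{-\Lambda/4}$.

Completing the square, and using the distance to the boundary, gives $z_M/z_i=e^{\varepsilon Lu_1}(1+O(e^{-\Lambda}))$. Hence
$$\bigl|\hat a_M/w_M-e^{\varepsilon Lu_1}\hat a_i/w_i\bigr|\lesssim e^{-\Lambda/4}.$$
Together with Step 3, this yields $\|\hat a-a'\|_1\lesssim e^{-\Lambda/32}$. ∎

### 5.4. Loss of Tracking

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded and convex, and let $0<\delta<1/4$. There is $c=c(\Omega,\delta)>0$ such that, for all sufficiently large $R$, some admissible task with $M=\lfloor cR^\kappa\rfloor$ targets and some constant mismatch of size $0<\varepsilon\le e^{-M/3}$ have the following properties.*

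1. *Only one target moves. Its motion is periodic with speed at most $1$, and $|v_d|\le1$.*
2. *There is a ball $U$ with $\int_U\rho_d\ge\frac12-\delta$ at all times such that, for every initial density, $\int_U\rho\le\delta$ at least once in each period.*

*Proof.* Apply Lemma 5.1 with $\tau_*=\ln(2/\delta)$, and set $\varepsilon=\tau_*(2/3)^{M-2}/L$. For large $M$, we have $\varepsilon\le e^{-M/3}$. Since $u_1$ ranges over $[-1,1]$, each exchange in Lemma 5.1 corresponds to a visit.

In one period, target $M$ rests at a base point of $\mathcal A$, performs these visits, and returns. The static semigroup has a spectral gap and, by Nash's inequality, maps $L^1$ boundedly into $L^2$ at positive times. We can therefore choose the length of the rest so that it brings every density within $\varepsilon$ of $\varpi/\int\varpi$ in $L^1$. The latter density is within $O(\varepsilon)$ of $\rho[w]$.

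By $L^1$ contraction, the errors of successive visits add. After the last visit, the density is thus within
$$O(\varepsilon)+N_0^M(R\eta^{-M})^Ce^{-\Lambda/32}\tag{19}$$
of some $\rho[a]$ with $a_1\le\delta/2$. Since $2/\kappa=1+2/n$,
$$\Lambda=c_\Omega^2M^{-2/n}R^2\ge c_\Omega^2\,c^{-1-2/n}M .$$
Also $\ln R=o(M)$. For a sufficiently small fixed $c$, (19) therefore tends to zero as $R\to\infty$.

Let $U$ be the ball of radius $L/2$ about $y_1$. By (17), $\int_U\rho_d\ge\frac12-o(1)$ at all times, while $\int_U\rho[a]\le a_1+o(1)$. ∎

**Remark 2.** Motion is essential. If the same targets are frozen at any instant, the density converges to $\varpi/\int\varpi$. This is an exponential tilt of $\rho_d$ by a function of oscillation at most $\varepsilon$, so its KL error is at most $\varepsilon^2/8$.

**Theorem 5.2 (Sharp robustness exponents).** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded and convex, and put $\kappa=2n/(n+2)$. There are $c=c(\Omega)>0$, $C=C(n)$ and $R_1=R_1(\Omega)$ such that, for all $R\ge R_1$ and $2\le p\le\infty$,*
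$$\max\Bigl\{\frac{R^2}{4p}-C\ln R,\ cR^\kappa\Bigr\}\le\ln\Gamma_p\le\frac{R^2}{4p}+CR^\kappa .$$
*In particular, $\ln\Gamma_p\asymp R^2/p+R^\kappa$ uniformly in $p$. For $n=2$, $\Gamma_\infty=\exp(\Theta(d_\Omega/\sigma))$.*

*Proof.* The upper bound is Theorem 4.1. Theorem 5.1 with $\delta=1/8$ and Pinsker's inequality give $\limsup F\ge1/8$. Hence $\Gamma_p\ge\Gamma_\infty\ge\frac18e^{2M/3}$, with $M$ of order $R^\kappa$. Proposition 5.1 supplies the remaining lower bound. ∎

## 6. Conclusion

We determined the order of the best robustness exponent for the feedback of [1] that holds for all numbers, weights and motions of targets. For $L^2(\rho)$ mismatch, the exponent $R^2$ can be lowered to $R^2/8+O(\ln R)$ and no further. For bounded mismatch in the plane, it can be lowered to order $R$ and no further. The planar transition between these two orders occurs at $p\asymp R$.

The results are asymptotic, and we have not optimized the constants. The example of Theorem 5.1 uses exponentially small weights and an exponentially long period. Like the bound in [1], our estimates are conditional on the size of the mismatch. We do not claim that the kernel and velocity estimators of [1] produce a small bounded mismatch, or that they generate the worst cases above. Whether $R^{-\kappa}\ln\Gamma_\infty$ converges, and how its limit would depend on $\Omega$, remains open.
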